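\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\std}{\boldsymbol{\sigma}}
\newcommand{\pools}{\boldsymbol{s}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Naive}{\mathsf{Naive}}
\newcommand{\Val}{\mathsf{Validate}}
\newcommand{\LCB}{\mathsf{LCB}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\Rc}{R_{\mathrm{check}}}
\newcommand{\Rg}{R_{\mathrm{guess}}}

\title{Near-Optimal Reward Selection without a Small Noise Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker must choose one of $n$ boxes whose non-negative rewards are i.i.d.\ from an unknown distribution $\D$. She sees each reward through Gaussian noise of a known, box-dependent level. Azizzadenesheli et al.~\cite{ADMPZ} showed how to earn a $c^2/20$ fraction of the expected maximum reward if a $c$ fraction of the boxes have small noise.

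We remove the assumption on the noise and compete, instance by instance, with the optimal clairvoyant policy, which knows $\D$. For every $\eps>0$ we give a policy that, for all distributions and all noise levels, earns a $1-\eps$ fraction of what the clairvoyant policy earns when its noise is larger by a factor $1+\eps$ and its $m$ most precise boxes are removed. The number $m$ depends only on $\eps$. Both handicaps are necessary, and $m$ must be at least exponential in $1/\eps$. For monotone hazard rate (MHR) distributions the extra noise is not needed, and we obtain a constant approximation to the clairvoyant policy with no handicap at all. Finally, under the small noise condition of~\cite{ADMPZ}, we improve $c^2/20$ to $4c/(4+c)-o(1)$, and show that this ratio is the best possible.
\end{abstract}

\section{Introduction}

Consider $n$ boxes with hidden rewards $X_1,\dots,X_n\ge0$, sampled independently from a distribution $\D$. We observe $Y_i=X_i+\sigma_iG_i$, where the $G_i$ are independent standard normals, and we keep the reward of one box of our choice. The noise levels $\sigma_1\le\dots\le\sigma_n$ are known, but $\D$ is not. The model goes back to Bax et al.~\cite{BKMR}, for whom the boxes were ads whose click-through rates are estimated from unequal amounts of data.

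A clairvoyant policy, one that knows $\D$, should take the box with the largest posterior mean. Azizzadenesheli, Dang, Mehta, Psomas and Zhang~\cite{ADMPZ} proved that two natural substitutes, maximizing $Y_i$ and maximizing $Y_i-\gamma\sigma_i$, can be worse by an unbounded factor. Their main positive result compares a threshold policy with a prophet, who earns $M_n=\E[\max_{i\le n}X_i]$. If
\begin{equation}\label{eq:small}
\sigma_{cn}\le\frac{M_{cn}}{5\sqrt{2\ln n}},
\end{equation}
their policy earns $\frac{c^2}{20}M_n$. For MHR distributions a second policy earns $\frac{c^2}{576}M_n$ if
\begin{equation}\label{eq:smallmhr}
\sigma_{n^c}\le\frac{M_{n^c}}{18\sqrt{2\ln (n^c)}}.
\end{equation}

Some such condition is needed against a prophet. It is not clear that one is needed against the clairvoyant policy, which suffers from noise just as we do. Can we match that policy at all noise levels, and lose almost nothing in doing so?

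\subsection{Our contribution}

Let $\OPT(\std)$ be the reward of the optimal clairvoyant policy, and let $\std_{>m}=(\sigma_{m+1},\dots,\sigma_n)$. Our main result (Theorem~\ref{thm:main}) is a policy $\Val_\eps$, which does not know $\D$, whose reward satisfies
\begin{equation}\label{eq:main}
R_{\Val_\eps}(\D,\std)\ \ge\ (1-\eps)\,\OPT\big((1+\eps)\std_{>m}\big)\qquad\text{for all $n$, $\D$ and $\std$.}
\end{equation}
Here $m=\exp(O(\eps^{-6}))$. Up to a factor $1-\eps$, knowing $\D$ is therefore worth less than slightly better measurements and a constant number of precise boxes. The distribution may have heavy tails and may depend on $n$, and the noise levels may span any range.

In Section~\ref{sec:negative} we show that neither handicap in~\eqref{eq:main} can be dropped. Without the extra noise, every policy has an instance on which it earns at most $1\%$ of the prophet's reward while the clairvoyant policy earns at least $99\%$, whatever $m$ is (Theorem~\ref{thm:noise}). With the extra noise, \eqref{eq:main} still requires $m\ge2^{1/\eps}$ (Theorem~\ref{thm:boxes}).

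In Section~\ref{sec:positive} we give the policy. It makes no attempt to estimate $\D$. It splits each observation into two independent ones, nominates a few sets of boxes using the first, and evaluates these sets using the second. The analysis separates three kinds of rewards. A reward that is large relative to its noise can be confirmed by itself. Small rewards that are common can be confirmed on average. Small rewards that are rare cannot be confirmed, but for these a slight advantage in precision is amplified exponentially, which pays for guessing where to look.

For MHR distributions the same policy satisfies~\eqref{eq:main} without the factor $1+\eps$ (Theorem~\ref{thm:mhr}). It follows that it earns $(1-\eps)\OPT(\std)-O(\eps^{-6})\E[\D]$, and that $\Val_{1/2}$ is a constant approximation to $\OPT(\std)$ for every $\std$ (Corollary~\ref{cor:full}).

In Section~\ref{sec:prophet} we return to the prophet. Under~\eqref{eq:small}, the optimal ratio as $n\to\infty$ is exactly $4c/(4+c)$, and our policy attains it (Theorem~\ref{thm:prophet}). For instance, at $c=1$ the guarantee rises from $1/20$ to $4/5$. A simple deterministic policy also attains it, and earns at least $\frac{2c}{5}M_n$ for every $n\ge4$. Under~\eqref{eq:smallmhr}, we improve $c^2/576$ to $17c/18-o(1)$, while no policy can guarantee more than $c+o(1)$ (Theorem~\ref{thm:prophetmhr}).

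Our value of $m$ is far too large for practical use, and we leave open where $\ln m$ lies between $\eps^{-1}$ and $\eps^{-6}$. Our policies also use the values of the $\sigma_i$, whereas those of~\cite{ADMPZ} use only their order.

\subsection{Related Work}

The closest work is~\cite{ADMPZ}, and we know of no published improvement of its guarantees. Mahdian et al.~\cite{MMW} take the rewards to be adversarial and approximate the optimal worst-case regret. Bhaskara et al.~\cite{BCKP} design admissible rules that dominate a fixed baseline when the estimates are bounded. Kim and Perchet~\cite{KP} study online prophet inequalities with noisy observations of linear rewards.

Selection with an unknown prior is also a topic in empirical Bayes~\cite{GK,CH,Chen}. For example, Coey and Hung~\cite{CH} select a constant fraction of the units, with noise levels in a compact subset of $(0,\infty)$, and bound the additive regret by the error in estimating the prior. We select one box and want a multiplicative bound uniformly in $\D$, so we must handle rewards that are too rare to be learned.

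Several of our tools are borrowed. Handicapping the benchmark is the idea of resource augmentation~\cite{BK,KaP}. Splitting a Gaussian observation is known as randomization or data fission~\cite{TT,LDWR}, and has been used for empirical Bayes estimation~\cite{IS}. Maximizing a lower confidence bound is standard in offline bandits~\cite{RZMJR,Xiao}; Xiao et al.~\cite{Xiao} also rule out instance-optimal regret in that setting. Our rounding of noise levels imitates the grouping technique from bin packing~\cite{FL}. The construction for Theorem~\ref{thm:noise} uses sparse Gaussian mixtures at their detection boundary, and the truncated second moment method from that literature~\cite{Ingster,DJ}.

\section{Preliminaries}\label{sec:prelims}

The distribution $\D$ is supported on $[0,\infty)$ and has mean $\mu\in(0,\infty)$. We write $X$ for a sample from $\D$, $G$ for an independent standard normal, $\D_{k:k}$ for the maximum of $k$ samples, and $M_k=\E[\D_{k:k}]$. Noise vectors are sorted in non-decreasing order, and ties are broken by index. We abbreviate $\E[W\one_A]$ to $\E[W;A]$.

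\paragraph{Policies and benchmarks}
A policy $A$ chooses a box, possibly at random, as a function of $\std$ and $(Y_1,\dots,Y_n)$. Its expected reward is $R_A(\D,\std)$. A policy does not depend on $\D$ unless we call it clairvoyant. The optimal clairvoyant reward is
\[
\OPT(\std)=\E\Big[\max_i\E[X_i\mid Y_i]\Big],
\]
which we take to be $0$ if there are no boxes. The policy $\Naive$ takes the largest observation. We write $N(k,s)$ for the value of $\OPT$ on $k$ boxes that all have noise $s$.

\subsection{Technical Lemmas}\label{sec:technical}

Let $\phi$ and $\Phi$ be the standard normal density and CDF, let $\tail=1-\Phi$, and let $\kappa=\phi/\tail$.

\begin{lemma}[\cite{Gordon,Sampford}]\label{lem:gauss}
For $t>0$ we have $t\le\kappa(t)\le t+1/t$ and $\tail(t)\le\frac12e^{-t^2/2}$. Moreover, $0<\kappa'<1$ on $\R$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 2]{ADMPZ}}]\label{lem:order}
For every distribution on $[0,\infty)$, $M_k/k$ is non-increasing in $k$.
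\end{lemma}

Two non-decreasing functions of a random variable have non-negative covariance. This gives the following standard fact.

\begin{lemma}\label{lem:mlr}
If $P,Q$ are distributions on $[0,\infty)$ and $dQ/dP$ is non-decreasing, then the mean of $Q$ is at least the mean of $P$.
\end{lemma}

In particular, $\E[X\mid X+sG=y]$ is non-decreasing in $y$, so $\Naive$ attains $N(k,s)$. We will compare posterior means with the \emph{tilted mean}
\[
\rho(\theta,a)=\frac{\E[Xe^{\theta X};X\le a]}{\E[e^{\theta X};X\le a]},
\]
defined as $0$ if $\Pr[X\le a]=0$. It is non-decreasing in $a$, and by Lemma~\ref{lem:mlr} also in $\theta$. The next lemma is proved in Appendix~\ref{app:prelims}.

\begin{lemma}\label{lem:opt}
Deleting boxes or increasing noise levels does not increase $\OPT$. If the boxes are split into two sets, $\OPT$ is at most the sum of its values on the two sets. For fixed $n\ge1$ and $\D$, we have $\mu\le\OPT(\std)\le M_n$, and $\OPT(\std)\to\mu$ as $\sigma_1\to\infty$.
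\end{lemma}

\paragraph{MHR distributions}
We call $\D$ MHR if $x\mapsto\Pr[X>x]$ is log-concave on $\R$. Equivalently, $X$ is distributed as $\psi(E)$, where $E$ is a standard exponential and $\psi\ge0$ is concave and non-decreasing. By Pr\'ekopa's theorem~\cite{Prekopa}, a convolution of log-concave functions is log-concave. In particular, a log-concave density on $[0,\infty)$ is MHR.

\begin{lemma}[\cite{BP}]\label{lem:mhr}
If $\D$ is MHR, then $M_k\le(1+\ln k)\mu$, and $\E[g(X)]\le\E[g(\mu E)]$ for convex $g$. Hence $\mathrm{Var}(X)\le\mu^2$, and $\E[Xe^{\theta X}]\le\mu/(1-\theta\mu)^2$ for $0\le\theta<1/\mu$.
\end{lemma}

\section{Negative results for stronger benchmarks}\label{sec:negative}

This section explains the form of~\eqref{eq:main}. We write $\D_{v,p}$ for the distribution that equals $v$ with probability $p$ and $0$ otherwise, and $\E_0$ for expectation when all rewards are zero. Omitted proofs are in Appendix~\ref{app:negative}.

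\begin{theorem}\label{thm:noise}
For every $\xi\in(0,1/5)$ and every integer $m\ge0$, there are $n$ and $\std$ such that for every policy $A$ some two-point distribution $\D$ satisfies
\[
\OPT(\std_{>m})\ge(1-2\xi)M_n\qquad\text{and}\qquad R_A(\D,\std)\le\frac{5\xi}{1-2\xi}M_n.
\]
\end{theorem}

Thus one cannot replace~\eqref{eq:small} by the bare assumption that the clairvoyant policy competes with the prophet. The building block is a group of boxes in which a reward is easy to locate, although it is hard to be sure that the group contains any.

\begin{lemma}\label{lem:sparse}
For every $\xi\in(0,1/5)$ there is $C$ such that, for arbitrarily small $p>0$, there are $k$ and $v>0$ with the following properties. On $k$ boxes with unit noise and rewards from $\D_{v,p}$, $\Naive$ earns $v$ with probability at least $1-2\xi$, and every $g:\R^k\to[0,1]$ satisfies $\E[g(Y)]\le\xi+\sqrt{C\,\E_0[g(Y)]}$.
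\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Start with $m$ noiseless boxes and append $J=\lceil C/\xi^2\rceil$ groups. Group $j$ has $k_j$ boxes, where $(p_j,k_j,v_j)$ comes from Lemma~\ref{lem:sparse} and $p_j$ times the number of earlier boxes is at most $\xi$. We also take $p_j\le\xi$. This determines $n$. Give group $j$ noise $s_j$, where $s_1=1$ and $s_{j+1}=s_j\max\{1,v_j\sqrt n/\xi\}$.

Given $A$, choose a group $j$ from which $A$ selects with probability at most $1/J$ when all rewards are zero. Let $v=s_jv_j$ and $\D=\D_{v,p_j}$. Running $\Naive$ on group $j$ shows that $(1-2\xi)v\le\OPT(\std_{>m})\le M_n\le v$.

We modify the experiment twice. First, set the rewards of all boxes before group $j$ to zero. Second, replace the observations of all boxes after group $j$ by pure noise, keeping their rewards. Each change moves the joint law of rewards and observations by at most $\xi$ in total variation. For the second change, this holds because, given the rewards, it shifts a standard Gaussian vector by a vector of length at most $v\sqrt n/s_{j+1}\le\xi$.

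In the modified experiment, $A$ selects from group $j$ with probability at most $\xi+\sqrt{C/J}\le2\xi$. It selects a later box with a non-zero reward with probability at most $p_j\le\xi$. Therefore $R_A(\D,\std)\le5\xi v$.
\end{proof}

Extra noise does not make it unnecessary to remove boxes.

\begin{theorem}\label{thm:boxes}
For all sufficiently small $\eps>0$, if a policy $A$ satisfies $R_A(\D,\std)\ge(1-\eps)\OPT((1+\eps)\std_{>m})$ for all $n$, $\D$ and $\std$, then $m\ge2^{1/\eps}$.
\end{theorem}

\section{A validation algorithm for selecting the best box}\label{sec:positive}

We now state our main results. Omitted proofs are in Appendix~\ref{app:positive}.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are an integer $m=\exp(O(\eps^{-6}))$ and a policy $\Val_\eps$ such that, for all $n$, all $\D$ and all $\std$,
\[
R_{\Val_\eps}(\D,\std)\ge(1-\eps)\,\OPT\big((1+\eps)\std_{>m}\big).
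\]
\end{theorem}

\begin{theorem}\label{thm:mhr}
With the same $m$ and the same policy, for all $n$, all MHR distributions $\D$ and all $\std$,
\[
R_{\Val_\eps}(\D,\std)\ge(1-\eps)\,\OPT(\std_{>m}).
\]
\end{theorem}

\paragraph{Parameters}
Let $\delta=\min\{\eps/13,\delta_0\}$, where $\delta_0\le1/28$ is a sufficiently small absolute constant, and let $\lambda=1+7\delta$. For $j\ge1$ put
\begin{gather*}
\ell_j=\delta^{-6}+j\delta,\qquad t_j=\sqrt{2\ell_j},\qquad L_j=2\delta\ell_j,\\
n_j=\lceil e^{\ell_j}\rceil,\qquad K_j=\lceil\ell_j^5\rceil,\qquad h_j=\lceil n_j/\ell_j^6\rceil,\qquad m_j=n_j+K_jh_j.
\end{gather*}
The integer in the theorems is $m=m_1$.

\begin{lemma}\label{lem:par}
If $\delta_0$ is small enough, the following hold for all $j\ge1$.
\begin{enumerate}
\item[(a)] $n_j\le m_{j+1}\le(1+3\delta)n_j$.
\item[(b)] $2\sum_{i\ge1}\ell_i^{-2}\le\delta$ and $n_j\tail((1+\delta)t_j)\le\ell_j^{-2}$.
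\item[(c)] $2\sqrt{(1+1/\delta)\ln\ell_j}\le\delta^2t_j$ and $2\sqrt{(1+\ell_j^2)(\ln\ell_j)/K_j}\le\delta^3/t_j$.
\item[(d)] $\exp\big(-h_j\tail((1-\delta)t_j)\big)\le\delta$.
\item[(e)] $\delta e^{\delta L_j}\ge2(j+1)(j+2)$.
\end{enumerate}
\end{lemma}

\paragraph{The policy}
If $n<m$, then $\Val_\eps$ returns box $1$, and both theorems are trivial. Otherwise it proceeds as follows.
\begin{enumerate}
\item \emph{Group.} Cut the boxes, in order, into blocks of sizes $m_1,m_2,\dots$. Keep the $J$ complete blocks and ignore the remaining boxes. Divide block $j$, in a fixed way, into a \emph{pool} of $n_j$ boxes and $K_j$ \emph{heats} of $h_j$ boxes each. Let $s_j$ be the largest noise level in block $j$, and put
\[
d_j=s_j/t_j,\qquad a_j=\delta s_jt_j=L_jd_j.
\]
For $i\le J$, let $f(i)$ be an index $j\in\{i,\dots,J\}$ that minimizes $d_j$.

\item \emph{Split.} For each box $i$ in block $j$, add independent Gaussian noise to $Y_i$ to obtain an observation $\tilde Y_i$ with noise level $s_j$. Draw a fresh standard normal $G_i'$ and set
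\[
U_i=\tilde Y_i+\gamma s_jG'_i,\qquad V_i=\tilde Y_i-s_jG'_i/\gamma,
\]
where $\gamma=\sqrt{\lambda^2-1}$ in the pool and $\gamma=1/\ell_j$ in the heats.

\item \emph{Nominate.} The \emph{winner} of a pool or a heat is its box with the largest $U_i$. Block $j$ nominates two sets, called \emph{candidates}. One contains only the pool winner, and has \emph{margin} $\delta a_j$. The other is the \emph{committee} $C_j$ of the $K_j$ heat winners, and has margin $\delta^3d_j$. The \emph{score} of a candidate is the average of $V_i$ over its members, minus its margin.

\item \emph{Select.} Choose a candidate in one of two ways, and return a uniformly random member.
\begin{itemize}
\item \emph{Check} (probability $1-\delta$). Take the candidate of highest score if this score is at least $r=(1-2\delta)\delta^2d_{f(1)}$. Otherwise take $C_{f(1)}$.
\item \emph{Guess} (probability $\delta$). Draw $i\ge1$ with probability $\frac1{i(i+1)}$ and take $C_{f(\min\{i,J\})}$.
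\end{itemize}
\end{enumerate}

The errors $U_i-X_i$ and $V_i-X_i$ are jointly Gaussian and uncorrelated. They are therefore independent of each other, as well as of the rewards. Their variances are $s_j^2(1+\gamma^2)$ and $s_j^2(1+\gamma^{-2})$.

\subsection{Arbitrary distributions}

Let $\pools$ be the instance that has $n_j$ boxes of noise $s_j$ for each $j\le J$. The values $U_i$ in the pools are exactly the observations of the instance $\lambda\pools$. We first show that it suffices to compete on this instance.

\begin{lemma}\label{lem:round}
For every $\alpha\ge1$, $\OPT(\alpha\pools)\ge(1-3\delta)\OPT(\alpha\std_{>m})$.
\end{lemma}

\begin{proof}
The instance $\alpha\std_{>m}$ consists of blocks $2,\dots,J$ and a possibly empty part of block $J+1$. Complete this last block, and lower every noise level in block $j+1$ to $\alpha s_j$. This does not decrease $\OPT$. Now keep a uniformly random set of $n_j$ boxes in block $j+1$, for each $j$, which gives $\alpha\pools$. By Lemma~\ref{lem:par}(a), the box with the largest posterior mean survives with probability at least $1/(1+3\delta)$. All posterior means are non-negative, so the claim follows.
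\end{proof}

Let $Z_j$ be the reward of the winner of pool $j$, and let $W_j$ be the average reward in $C_j$. Define
\[
Z=\max_jZ_j\one\{Z_j>a_j\},\qquad
\nu_j=\E[W_j],\qquad
b=\max\Big\{\nu_{f(1)},\ \max_j(\nu_j-\delta^2d_j)\Big\}.
\]
Note that $\nu_j=N\big(h_j,s_j(1+\ell_j^{-2})^{1/2}\big)\ge\mu$. Let $\Rc$ and $\Rg$ be the expected rewards of the two ways of selecting. Checking collects the better of $Z$ and $b$, up to a small loss.

\begin{lemma}\label{lem:check}
$\Rc\ge(1-3\delta)\,\E[\max\{Z,b\}]$.
\end{lemma}

\begin{proof}
Condition on all $X_i$ and $U_i$, which fixes the candidates. Call the average reward of a candidate its \emph{value}. The average of $V_i$ over a candidate is Gaussian and centered at its value. In a pool $\gamma^2\ge\delta$, so by Lemma~\ref{lem:par}(c) both margins in block $j$ are at least $2\sqrt{\ln\ell_j}$ standard deviations. Hence, with probability at least $1-2\sum_j\ell_j^{-2}\ge1-\delta$, every candidate satisfies
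\[
\text{value}-2\cdot\text{margin}\ \le\ \text{score}\ \le\ \text{value}.
\]
Assume this event, and let $v$ be the value of the chosen candidate.

Call a candidate \emph{visible} if its value is at least its margin divided by $\delta$. A visible candidate of value $w$ has $w\ge\delta^2d_{f(1)}$, so its score is at least $(1-2\delta)w\ge r$. The policy then takes the highest score, and $v\ge(1-2\delta)w$. Every pool winner with $Z_j>a_j$ is visible. A committee that is not visible has $W_j-\delta^2d_j<0$. Finally, if $C_{f(1)}$ is not visible, then either it is chosen or $v\ge r\ge(1-2\delta)W_{f(1)}$. In all cases,
\[
v\ge(1-2\delta)\max\Big\{Z,\ W_{f(1)},\ \max_j(W_j-\delta^2d_j)\Big\}.
\]
Pools and heats are disjoint, so $Z$ is independent of $(W_1,\dots,W_J)$. Take expectations and apply Jensen's inequality conditionally on $Z$.
\end{proof}

Next we bound the clairvoyant policy by an expression of the same shape. Let $\rho_j=\rho((1-4\delta)/d_j,a_j)$ if $s_j>0$, let $\rho_j=0$ if $s_j=0$, and let $\rho^*=\max_j\rho_j$.

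\begin{lemma}\label{lem:upper}
$(1-\delta)\OPT(\lambda\pools)\le\E[\max\{Z,\rho^*\}]$.
\end{lemma}

\begin{proof}
Run the optimal clairvoyant policy on the values $U_i$ of the pools. Posterior means are monotone, so we may assume that its choice $I$ is a pool winner. Call box $i$ of pool $j$ \emph{large} if $X_i>a_j$, and \emph{small} otherwise. Let $\mathcal F$ reveal the values $U_i$ in the pools, the set of large boxes, and the rewards of the large boxes. Both $I$ and $Z$ are $\mathcal F$-measurable. If $I$ is large, then $\E[X_I\mid\mathcal F]=X_I\le Z$.

Consider a small box $i$ of pool $j$. If $s_j=0$, its reward is $0$. Otherwise, call it \emph{lucky} if $U_i>a_j+(1+\delta)\lambda s_jt_j$. Given $\mathcal F$, the law of $X_i$ is $\D$ restricted to $[0,a_j]$ and weighted by $\exp(-(U_i-x)^2/(2\lambda^2s_j^2))$. If $i$ is not lucky, the logarithm of this weight has derivative
\[
\frac{U_i-x}{\lambda^2s_j^2}\le\frac{1+2\delta}{\lambda d_j}\le\frac{1-4\delta}{d_j},
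\]
where we used $\delta\le1/28$. Lemma~\ref{lem:mlr} then gives $\E[X_i\mid\mathcal F]\le\rho_j$. Therefore
\[
\OPT(\lambda\pools)\le\E[\max\{Z,\rho^*\}]+\sum_i\E[X_i;\ i\text{ is lucky}].
\]
The error of a lucky box exceeds $(1+\delta)t_j$ standard deviations, an event independent of its reward. By Lemma~\ref{lem:par}(b), the sum is at most $\mu\sum_jn_j\tail((1+\delta)t_j)\le\delta\mu\le\delta\OPT(\lambda\pools)$.
\end{proof}

It remains to compare $b$ with $\rho^*$. A heat has fewer boxes than a pool, but it has less noise, and so its winner enjoys a larger tilt.

\begin{lemma}\label{lem:heat}
For every $j\le J$ and every positive $d\ge d_j$, we have $\nu_j\ge(1-\delta)\,\rho\big((1-3\delta)/d,\ L_jd\big)$.
\end{lemma}

\begin{proof}
We may assume $\Pr[X\le L_jd]>0$. Put $s=dt_j(1+\ell_j^{-2})^{1/2}$, so that $dt_j\le s\le(1+\delta)dt_j$. By Lemma~\ref{lem:opt}, $\nu_j\ge N(h_j,s)$. Let $y=(1-\delta)t_js$. Rewards are non-negative, so by Lemma~\ref{lem:par}(d) the largest of $h_j$ observations with noise $s$ is at least $y$ with probability at least $1-\delta$. Thus
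\[
\nu_j\ge(1-\delta)\E[X\mid X+sG=y]\ge(1-\delta)\E[X\mid X+sG=y,\ X\le L_jd].
\]
For $x\le L_jd\le\delta t_js$, the log-likelihood of $y$ has derivative $(y-x)/s^2\ge(1-2\delta)t_j/s\ge(1-3\delta)/d$ in $x$. Apply Lemma~\ref{lem:mlr}.
\end{proof}

The next lemma is the central step. Whatever part of $\rho^*$ is missed by checking is recovered by guessing, although the policy guesses only with probability $\delta$.

\begin{lemma}\label{lem:guess}
$b+\delta\Rg\ge(1-2\delta)\rho^*$.
\end{lemma}

\begin{proof}
Assume $\rho^*>0$ and fix $j$ with $\rho_j=\rho^*$. Put $d=d_j>0$, $\theta=(1-4\delta)/d$ and $\theta'=(1-3\delta)/d$. Let $\tilde\E$ denote expectation conditioned on $X\le a_j=L_jd$.

\emph{Case 1: $\tilde\E[e^{\theta'X}]>2$.} The function $u\mapsto\ln\tilde\E[e^{uX}]$ is convex, vanishes at $0$, and has derivative $\rho(u,a_j)$. Hence $\theta'\rho(\theta',a_j)\ge\ln2$, and so $d\le2\rho(\theta',a_j)$. By Lemma~\ref{lem:heat},
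\[
b\ge\nu_j-\delta^2d\ge(1-\delta-2\delta^2)\rho(\theta',a_j)\ge(1-2\delta)\rho^*.
\]

\emph{Case 2: $\tilde\E[e^{\theta'X}]\le2$.} For $2\le i\le j$, let $A_i=\tilde\E[Xe^{\theta X};\ L_{i-1}d<X\le L_id]$. We split the numerator of $\rho^*=\tilde\E[Xe^{\theta X}]/\tilde\E[e^{\theta X}]$ at the points $L_id$. The denominator is at least $1$, and also at least $\tilde\E[e^{\theta X};X\le L_1d]$. Therefore
\begin{equation}\label{eq:layers}
\rho^*\le\rho(\theta,L_1d)+\sum_{i=2}^jA_i.
\end{equation}
For $i\le j$, the definition of $f$ gives $d_{f(i)}\le d$ and $L_{f(i)}\ge L_i$. Lemma~\ref{lem:heat} thus yields $\nu_{f(i)}\ge(1-\delta)\rho(\theta',L_id)$. Taking $i=1$ shows that $b\ge(1-\delta)\rho(\theta,L_1d)$. For $2\le i\le j$, we use the assumption of this case, the identity $\theta'-\theta=\delta/d$, and Lemma~\ref{lem:par}(e), in this order:
\[
\rho(\theta',L_id)\ge\frac12\tilde\E[Xe^{\theta'X};X\le L_id]\ge\frac12e^{\delta L_{i-1}}A_i\ge\frac{i(i+1)}{\delta}A_i.
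\]
Hence $\delta\Rg\ge\sum_{i=2}^j\frac{\delta}{i(i+1)}\nu_{f(i)}\ge(1-\delta)\sum_{i=2}^jA_i$. Add the bound on $b$ and use~\eqref{eq:layers}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The policy earns $(1-\delta)\Rc+\delta\Rg$. Therefore
\begin{align*}
R_{\Val_\eps}(\D,\std)
&\ge(1-4\delta)\,\E[\max\{Z,\ b+\delta\Rg\}]&&\text{(Lemma~\ref{lem:check})}\\
&\ge(1-6\delta)\,\E[\max\{Z,\rho^*\}]&&\text{(Lemma~\ref{lem:guess})}\\
&\ge(1-7\delta)\,\OPT(\lambda\pools)&&\text{(Lemma~\ref{lem:upper})}\\
&\ge(1-10\delta)\,\OPT(\lambda\std_{>m})&&\text{(Lemma~\ref{lem:round}).}
\end{align*}
Since $10\delta\le\eps$ and $\lambda\le1+\eps$, Lemma~\ref{lem:opt} completes the proof.
\end{proof}

\subsection{MHR distributions}

Without the extra noise, we must show that a heat is almost as good as a pool with the \emph{same} noise. For $Y=X+sG$ and $q\in(0,1]$, define
\[
T_s(q)=\frac1q\sup\big\{\E[Xg(Y)]:\ 0\le g\le1,\ \E[g(Y)]\le q\big\}.
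\]
Scaling $g$ shows that $T_s$ is non-increasing. If $s>0$, monotonicity of the posterior mean gives $T_s(q)=\E[X\mid Y\ge y]$, where $\Pr[Y\ge y]=q$. For MHR distributions, $T_s$ varies slowly in $q$, uniformly in $\D$ and $s$.

\begin{lemma}\label{lem:slow}
If $\D$ is MHR, $s>0$ and $0<q\le q'\le1/(2e^2)$, then
\[
\ln\frac{T_s(q)}{T_s(q')}\le\sqrt{\frac{2}{\ln(1/(2q'))}}\cdot\ln\frac{q'}{q}.
\]
\end{lemma}

\begin{proof}
Let $S(y)=\Pr[Y\ge y]$, $\eta=-S'/S$ and $\tau(y)=\E[X\mid Y\ge y]$. The function $S$ is a convolution of two log-concave functions, so it is log-concave. Hence $\eta$ is non-decreasing, and $\zeta(y)=\E[Y-y\mid Y\ge y]=\int_0^\infty S(y+x)/S(y)\,dx$ is non-increasing. Since $\E[sG;Y\ge y]=s\E[\phi((y-X)/s)]=-s^2S'(y)$, we have $\tau(y)=y+\zeta(y)-s^2\eta(y)$. Consequently,
\begin{equation}\label{eq:tweedie}
\tau'\le1\qquad\text{and}\qquad y\le\tau+s^2\eta.
\end{equation}

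Write $X=\psi(E)$ as in Section~\ref{sec:technical}. Given $Y\ge y$, the density of $E$ is proportional to $e^{-x}\Phi((\psi(x)-y)/s)$, which is log-concave. So $E$ is conditionally MHR, and so is its concave non-decreasing image $X$. By Lemma~\ref{lem:mhr}, $\mathrm{Var}(X\mid Y\ge y)\le\tau^2$. Differentiating $\tau(y)=\E[X\tail((y-X)/s)]/\E[\tail((y-X)/s)]$ and using $0<\kappa'<1$, we get
\[
\tau'(y)=\mathrm{Cov}\Big(X,\ -\frac1s\kappa\Big(\frac{y-X}{s}\Big)\ \Big|\ Y\ge y\Big)\le\frac{\mathrm{Var}(X\mid Y\ge y)}{s^2}\le\frac{\tau^2}{s^2}.
\]
Together with $\tau'\le1$, this gives $\tau'\le\min\{1,\tau/s\}$.

Now let $u=\ln(1/(2S(y)))$ and suppose $u\ge2$. Since $S(0)\ge1/2$, we have $y>0$ and $u\le\int_0^y\eta\le y\eta(y)$. By~\eqref{eq:tweedie}, $u\le\eta\tau+s^2\eta^2$, so $\eta\tau\ge u/2$ or $s\eta\ge\sqrt{u/2}$. In either case,
\[
\frac{d\ln\tau}{du}=\frac{\tau'}{\eta\tau}\le\min\Big\{\frac1{\eta\tau},\frac1{s\eta}\Big\}\le\sqrt{\frac2u}.
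\]
Integrate from $u=\ln(1/(2q'))$ to $u=\ln(1/(2q))$.
\end{proof}

Put $q_j=1/(n_j\ell_j^2)$. A heat is smaller than a pool only by a power of $\ell_j$, and splitting adds very little noise to it. Lemma~\ref{lem:slow} therefore has the following consequence.

\begin{lemma}\label{lem:mhrheat}
If $\D$ is MHR, then $\nu_j\ge(1-4\delta)T_{s_j}(q_j)$ for every $j\le J$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mhr}]
Let $T^*=\max_jT_{s_j}(q_j)$. Suppose that the optimal clairvoyant policy on $\pools$ selects a given box of noise $s_j$ with probability $\pi$, and let $\pi'=\max\{\pi,q_j\}$. Take $g$ to be the probability of selecting this box given its own observation. The definition of $T_{s_j}$ shows that the box contributes at most $\pi'T_{s_j}(\pi')\le(\pi+q_j)T^*$. Summing over the boxes,
\[
\OPT(\pools)\le\Big(1+\sum_j\ell_j^{-2}\Big)T^*\le(1+\delta)T^*.
\]

We claim that $b\ge(1-5\delta)T_{s_j}(q_j)$ for every $j$. If $\nu_j\ge\delta d_j$, then $b\ge(1-\delta)\nu_j$, and Lemma~\ref{lem:mhrheat} applies. Otherwise $\mu\le\nu_j<\delta d_j$, and in particular $s_j>0$. Define $z$ by $\tail(z)=q_j$. For small $\delta_0$ we have $1\le z\le\sqrt{2\ln(1/q_j)}$ and $\kappa(z)\le z+1\le2t_j$. As $X\ge0$, the threshold that defines $T_{s_j}(q_j)$ is at least $s_jz$. The concave function $\ln\tail$ lies below its tangent at $z$, so Lemma~\ref{lem:mhr} gives
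\[
T_{s_j}(q_j)\le\frac{\E[X\tail(z-X/s_j)]}{\tail(z)}\le\E[Xe^{2X/d_j}]\le\frac{\mu}{(1-2\delta)^2}.
\]
The claim follows because $b\ge\mu$. Finally, Lemmas~\ref{lem:check} and~\ref{lem:round} give
\[
R_{\Val_\eps}(\D,\std)\ge(1-4\delta)b\ge(1-9\delta)T^*\ge(1-10\delta)\OPT(\pools)\ge(1-13\delta)\OPT(\std_{>m}).\qedhere
\]
\end{proof}

We can also let the clairvoyant policy keep all of its boxes.

\begin{corollary}\label{cor:full}
Let $R=R_{\Val_\eps}(\D,\std)$. For every $\D$ and $\std$,
\[
R\ge(1-\eps)\OPT((1+\eps)\std)-M_m\qquad\text{and}\qquad R\ge\frac{1-\eps}{2m+1}\OPT((1+\eps)\std).
\]
If $\D$ is MHR, then $R\ge(1-\eps)\OPT(\std)-O(\eps^{-6})\mu$, and for $\eps=1/2$ we have $R\ge\OPT(\std)/C$ for an absolute constant $C$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:opt}, deleting $m$ boxes lowers $\OPT$ by at most $M_m$. We always have $M_m\le m\mu$, and $M_m\le(1+\ln m)\mu$ if $\D$ is MHR. For the multiplicative bounds, note that $R\ge\mu/2$. This is clear if $n<m$, and otherwise $R\ge(1-4\delta)b\ge\mu/2$.
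\end{proof}

\section{Tight guarantees for small noise environments}\label{sec:prophet}

We now apply Theorem~\ref{thm:main} in the setting of~\cite{ADMPZ}, with a general constant $\beta$ in place of $1/5$ and $1/18$. As there, $cn$ and $n^c$ are taken to be integers. In this section $\Val$ means $\Val_\eps$ with $\eps=1/\ln\ln n$, for which $m=n^{o(1)}$. Each $o(1)$ refers to $n\to\infty$ with $c$ and $\beta$ fixed, and is uniform in $\D$ and $\std$. Let $\LCB$ be the policy that maximizes $Y_i-\sigma_i\sqrt{2\ln n}$.

\begin{theorem}\label{thm:prophet}
Let $c\in(0,1]$, $\beta\in(0,1)$, $k=cn$ and $\Gamma=\big(\frac1c+\frac{\beta}{1-\beta}\big)^{-1}$. If $n\ge2$ and $\sigma_k\le\beta M_k/\sqrt{2\ln n}$, then
\[
R_{\LCB}(\D,\std)\ge\Big(1-\frac1{\sqrt{\pi\ln n}}\Big)\Gamma M_n\qquad\text{and}\qquad R_{\Val}(\D,\std)\ge(\Gamma-o(1))M_n.
\]
Some instances that satisfy this condition have $\OPT(\std)\le(\Gamma+o(1))M_n$.
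\end{theorem}

For $\beta=1/5$ we get $\Gamma=4c/(4+c)$, and the first bound is at least $\frac{2c}5M_n$ when $n\ge4$. Although $\LCB$ is a linear policy, this is consistent with the lower bound for linear policies in~\cite{ADMPZ}, whose instances are only required to satisfy~\eqref{eq:smallmhr}. The policy $\Val$ handles both conditions.

\begin{theorem}\label{thm:prophetmhr}
Let $c\in(0,1]$, $\beta\in(0,1)$ and $k=n^c$. If $\D$ is MHR and $\sigma_k\le\beta M_k/\sqrt{2\ln k}$, then
\[
R_{\Val}(\D,\std)\ge\big((1-\beta)c-o(1)\big)M_n.
\]
Some instances that satisfy these conditions have $\OPT(\std)\le(c+o(1))M_n$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:prophet}.

\appendix

\section{Proofs missing from Section~\ref{sec:prelims}}\label{app:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
A clairvoyant policy can ignore boxes and add noise of its own, which gives the first claim. The second holds because posterior means are non-negative. A fixed box earns $\mu$, and no choice earns more than the maximum reward.

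For the limit, let $g_i(x)$ be the probability that the optimal clairvoyant policy selects box $i$ when the reward vector is $x$. Shifting a standard Gaussian vector by $w$ changes its law by at most $\|w\|_2$ in total variation. Hence $g_i(x)\le g_i(0)+\min\{1,\|x\|_2/\sigma_1\}$, and
\[
\OPT(\std)\le\mu+\sum_i\E\big[X_i\min\{1,\|(X_1,\dots,X_n)\|_2/\sigma_1\}\big].
\]
The sum tends to $0$ by dominated convergence.
\end{proof}

\section{Proofs missing from Section~\ref{sec:negative}}\label{app:negative}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
For large $k$, define $t$, $v$ and $p$ by
\[
k\tail(t)=\xi,\qquad v=3t/4,\qquad kp\tail(t/4)=\ln(1/\xi).
\]
Implied constants may depend on $\xi$. By Lemma~\ref{lem:gauss}, $k=\Theta(te^{t^2/2})$ and $kp=\Theta(te^{t^2/32})$. So $p\to0$ as $k\to\infty$, and $kp^2=\Theta(te^{-7t^2/16})$.

With probability at least $1-\xi$, no box of reward $0$ has an observation above $t$. With probability at least $1-\exp(-kp\tail(t/4))=1-\xi$, some box of reward $v$ does. This proves the claim about $\Naive$.

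Define $w>0$ by $e^{-w/4}\ln(1/\xi)=\xi$, and let $u=t+w/t$. Let $\mathcal E$ be the event that no box of reward $v$ has an observation above $u$. Since $\kappa(z)\ge z$, it fails with probability at most $kp\tail(t/4+w/t)\le e^{-w/4}kp\tail(t/4)=\xi$. Put $\Lambda(y)=e^{vy-v^2/2}\one\{y\le u\}$. By Cauchy--Schwarz and $\E[\Lambda(G)]\le1$,
\[
\E[g(Y);\mathcal E]=\E_0\Big[g(Y)\prod_{i=1}^k\big(1-p+p\Lambda(Y_i)\big)\Big]\le\sqrt{\E_0[g(Y)]\,\big(1+p^2\E[\Lambda(G)^2]\big)^k}.
\]
Finally, $\E[\Lambda(G)^2]=e^{9t^2/16}\tail(t/2-w/t)=O(e^{7t^2/16}/t)$. So $kp^2\E[\Lambda(G)^2]=O(1)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boxes}]
We use two facts. First, fix $v$, positive noise levels, and a policy $B$ with choice $I$. As $p\to0$,
\[
\frac{R_B(\D_{v,p},\std)}{pv}=\sum_i\Pr[I=i\mid X_i=v]\ \longrightarrow\ \E_0[\Lambda_I],\qquad\text{where }\Lambda_i=\exp\Big(\frac{vY_i}{\sigma_i^2}-\frac{v^2}{2\sigma_i^2}\Big).
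\]
Call this limit the \emph{gain} of $B$ at $v$. Second, fix $g>0$, and let $t=\sqrt{2\ln k}$ and $z=g/t$. As $k\to\infty$, the maximum of $e^{zG_i-z^2/2}$ over $k$ or $2k$ indices tends to $e^g$ in $L^1$. Indeed, it converges in probability, and for large $k$ Jensen's inequality bounds its second moment by $(2k\E[e^{tG}])^{2z/t}=(2k^2)^{g/\ln k}=O(1)$.

Let $\eps\le1/100$ and $k=\max\{m,k_0\}$, where $k_0$ is a large absolute constant. The instance has a first group of $2k$ boxes with noise $1$, and a second group of $k'$ boxes with noise $s$. We take $k'$ large given $k$ and $\eps$, and then $s$ large given $k'$. Let $\pi$ be the probability that $A$ selects from the first group when all rewards are zero.

Take $v=\ln(100)/\sqrt{2\ln k}$. The benchmark keeps at least $k$ boxes of noise at most $1.01$. Since $100^{1/1.01}>95$, $\Naive$ has gain at least $95$ on $k$ boxes of noise $1.01$. The first group contributes at most $100\pi+1$ to the gain of $A$, and for large $s$ the second contributes at most $2$. Hence $100\pi+3\ge0.99\cdot95$, and $\pi\ge0.9$.

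Now take $v=s\ln(200k)/\sqrt{2\ln k'}$. The first group contributes at most $2k$ to the gain of $A$, because $\E_0[\Lambda_i]=1$. The second contributes at most $(1-\pi)200k+1\le21k$. The benchmark keeps the second group, with noise $(1+\eps)s$, and there $\Naive$ has gain at least $0.99(200k)^{1/(1+\eps)}$. Thus $23k\ge0.98(200k)^{1-\eps}$, which gives $k\ge8^{1/\eps}/200$. For small $\eps$ this exceeds both $k_0$ and $2^{1/\eps}$, so $m=k\ge2^{1/\eps}$.
\end{proof}

\section{Proofs missing from Section~\ref{sec:positive}}\label{app:positive}

\begin{proof}[Proof of Lemma~\ref{lem:par}]
Write $\ell=\ell_j$. Then $\delta\ge\ell^{-1/6}$, and $\ell\ge\delta_0^{-6}$ is as large as we wish. All implied constants are absolute.

(a) We have $K_jh_j=O(n_j/\ell)$, so $m_j\le(1+\delta)n_j$ for every $j$. Also $n_j\le n_{j+1}\le e^\delta n_j+1\le(1+\frac32\delta)n_j$.

(b) We have $\sum_i\ell_i^{-2}\le\delta^{-1}\int_{\delta^{-6}}^\infty x^{-2}dx=\delta^5$. By Lemma~\ref{lem:gauss}, $n_j\tail((1+\delta)t_j)\le e^{-2\delta\ell}\le\exp(-2\ell^{5/6})$.

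(c) The two left sides are $O(\ell^{1/12}\sqrt{\ln\ell})$ and $O(\ell^{-3/2}\sqrt{\ln\ell})$. The right sides are at least $\ell^{1/6}$ and $1/(2\ell)$.

(d) By Lemma~\ref{lem:gauss}, $h_j\tail((1-\delta)t_j)=\Omega(\ell^{-13/2}e^{\delta\ell})$. This is at least $\ell$, and $e^{-\ell}\le\delta$.

(e) The left side is at least $\ell^{-1/6}\exp(2\ell^{2/3})$, whereas $j\le\ell/\delta\le\ell^{7/6}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mhrheat}]
Write $\ell,h,q$ for $\ell_j,h_j,q_j$. As above, $\ell$ is large and $\delta\ge\ell^{-1/6}$. For $s>0$ let $s'=s(1+\ell^{-2})^{1/2}$. We show that
\begin{equation}\label{eq:mhrheat}
N(h,s')\ge(1-4\delta)T_s(q).
\end{equation}

First we pass from $s$ to $s'$. Let $Y=X+sG$ and $Y'=X+s'G$, and choose $y$ with $\Pr[Y\ge y]=q$. The density of $sG$ is everywhere at most $s'/s\le1+\delta$ times that of $s'G$. So $qT_s(q)\le(1+\delta)\E[X;Y'\ge y]$. On $[-2s'\sqrt\ell,2s'\sqrt\ell]$, the density of $s'G$ is at most $e^{2/\ell}$ times that of $sG$. So $\Pr[Y'\ge y]\le e^{2/\ell}q+e^{-2\ell}\le(1+\delta)q$. Together these give
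\[
T_s(q)\le(1+\delta)^2T_{s'}((1+\delta)q)\le(1+\delta)^2T_{s'}(q).
\]

Next let $q'=2/(\delta h)$. Then $1\le q'/q\le2\ell^8/\delta\le\ell^9$ and $\ln(1/(2q'))\ge\ell/2$. By Lemma~\ref{lem:slow},
\[
T_{s'}(q)\le\exp\big(18\ln\ell/\sqrt\ell\big)\,T_{s'}(q')\le(1+\delta)T_{s'}(q').
\]

Finally, take $h$ independent copies of $Y'$, and let $Q$ be the survival function of $Y'$ evaluated at the second largest. Given the second largest observation, the winning box is distributed as a box conditioned to exceed it. Hence $N(h,s')=\E[T_{s'}(Q)]$. The variable $Q$ is the second smallest of $h$ uniform samples, so $\E[Q]=2/(h+1)$ and $\Pr[Q>q']\le\delta$. Thus $N(h,s')\ge(1-\delta)T_{s'}(q')$, and~\eqref{eq:mhrheat} follows.

If $s_j>0$, take $s=s_j$ in~\eqref{eq:mhrheat}. If $s_j=0$, then $\nu_j\ge N(h,s')$ for all $s>0$, and it suffices to show $T_s(q)\ge T_0(q)-s/q$ and let $s\to0$. This holds because every $g$ with $0\le g\le1$ and $\E[g(X)]=q$ satisfies
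\[
\E[Xg(X)]=\E[Yg(X)]\le\E[Y;Y\ge y]\le qT_s(q)+s.\qedhere
\]
\end{proof}

\section{Proofs missing from Section~\ref{sec:prophet}}\label{app:prophet}

\begin{lemma}\label{lem:lcb}
For $n\ge2$ and $k\le n$, $R_{\LCB}(\D,\std)\ge\big(1-\frac1{\sqrt{\pi\ln n}}\big)\,\E\big[(\D_{k:k}-\sigma_k\sqrt{2\ln n})^+\big]$.
\end{lemma}

\begin{proof}
Let $t=\sqrt{2\ln n}$. By Lemma~\ref{lem:gauss}, the event that $|G_i|\le t$ for all $i$ has probability at least $1-1/\sqrt{\pi\ln n}$. Condition on this event and on the rewards. Let $i$ be the best of the first $k$ boxes, and let $I$ be the selected box. Then $X_I\ge Y_I-t\sigma_I\ge X_i+\sigma_iG_i-t\sigma_k$. By symmetry, $G_i$ has conditional mean zero. So the conditional mean of $X_I$ is at least $X_i-t\sigma_k$, and it is also non-negative.
\end{proof}

Under the hypotheses of either theorem, $m=o(k)$ and $\sigma_k\sqrt{2\ln k}\le\beta M_k$. Bound the benchmark of Theorem~\ref{thm:main} from below by running $\LCB$ on boxes $m+1,\dots,k$ alone. Lemma~\ref{lem:lcb}, followed by Lemma~\ref{lem:order} for the variable $(X-(1+\eps)\beta M_k)^+$, gives
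\begin{equation}\label{eq:transfer}
R_{\Val}(\D,\std)\ge(1-o(1))\,\E\big[(\D_{k:k}-(1+\eps)\beta M_k)^+\big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:prophet}]
Let $u=\beta M_k$ and $A=\E[(\D_{k:k}-u)^+]$. Then $A\ge(1-\beta)M_k$, so $u\le\frac\beta{1-\beta}A$. Lemma~\ref{lem:order}, applied to $(X-u)^+$, gives
\[
M_n\le u+\E[(\D_{n:n}-u)^+]\le\frac{\beta}{1-\beta}A+\frac Ac=\frac A\Gamma.
\]
The bound for $\LCB$ now follows from Lemma~\ref{lem:lcb}. The bound for $\Val$ follows from~\eqref{eq:transfer} and the same calculation with $(1+\eps)\beta$ in place of $\beta$.

For tightness, fix $\gamma>0$ and let $h=(1+2\gamma)/\beta-1$. Let $X$ equal $hn/c$ with probability $n^{-2}$, equal $1$ with probability $(\ln n)/n$, and equal $0$ otherwise. Then $M_k\to1+h$, $M_n\to1+h/c$ and $\mu\to0$. Give the first $k$ boxes noise $s=(1+\gamma)/\sqrt{2\ln n}$, which meets the condition for large $n$. Give the others so much noise that $\OPT(\std)\le N(k,s)+2\mu$, as Lemma~\ref{lem:opt} allows.

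Consider $\Naive$ on the first $k$ boxes. Rewards equal to $hn/c$ contribute at most $h$. With probability $1-o(1)$, at most $\ln^2n$ boxes have reward $1$, their observations are all $1+o(1)$, and the largest observation is at least $s\max_{i\le k}G_i=1+\gamma-o(1)$. So rewards equal to $1$ contribute $o(1)$. Therefore $\limsup_n\OPT(\std)/M_n\le(1/c+1/h)^{-1}$. This tends to $\Gamma$ as $\gamma\to0$, and we let $\gamma$ decrease slowly with $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prophetmhr}]
By~\eqref{eq:transfer}, $R_{\Val}(\D,\std)\ge(1-\beta-o(1))M_k$. Write $X=\psi(E)$ and let $H=1+\ln n$. Jensen's inequality gives $M_n\le\psi(H)$, and concavity gives $\psi(x)\ge\min\{1,x/H\}\psi(H)$. The maximum of $k$ standard exponentials, divided by $H$, tends to $c$ in probability. Hence $M_k\ge(c-o(1))M_n$, which proves the guarantee.

For the upper bound, let $\D$ be the standard exponential distribution and make the first $k$ boxes noiseless. If the other boxes have enough noise, Lemma~\ref{lem:opt} gives $\OPT(\std)\le M_k+2=(c+o(1))M_n$.
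\end{proof}

\end{document}
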